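\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Critical points for all weights: a random continuation method for Lipschitz multiobjective optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study the cost of computing an $(\eps,\delta)$-critical point, in the sense of Goldstein, for \emph{every} weighted sum of $k$ objectives. The objectives are $L$-Lipschitz and initially at most $\Delta$ above their infima, and they may be nonsmooth and nonconvex. Let $\kappa=L/\delta$, let $k$ be fixed and let $\eps\le\delta\Delta/L^2$. Solving the problems on a grid of weights separately multiplies the standard dimension-free bound for one weight by $\kappa^{k-1}$. We show that warm starts along a martingale of weights reduce this factor, in expectation, to $O(1)$ for $k=2$, to $O(\log^4\kappa)$ for $k=3$ and to $O(\kappa^{k-3}\log\kappa)$ for $k\ge4$. For $k\ge3$, large $\kappa$ and high dimension, we prove lower bounds that match up to the logarithms. They hold for all randomized methods if $\eps=\delta\Delta/L^2$, and for zero-respecting methods if $\delta^3\Delta/L^4\le\eps\le\delta\Delta/L^2$. Finally, we show that $k^{O(\kappa^2)}$ adaptively chosen weighted sums suffice with high probability, so that for fixed accuracy the cost is polynomial in the number of objectives.
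\end{abstract}

\section{Introduction}
A decision between conflicting objectives usually requires an overview of the available compromises. A solver for a \emph{multiobjective optimization problem} (MOP) is therefore expected to return a whole family of points. The most common way to produce one is to minimize weighted sums of the objectives for many different weights \cite{M1998}. If the objectives are nonsmooth and nonconvex, then global minimization has a cost that is exponential in the dimension \cite{NY1983}, and a realistic goal is an approximately critical point for each weight. In this article, we ask how much more it costs to reach this goal for all weights than for a single one.

The computation of one point is by now well understood. Building on \cite{G1977,MY2012}, Gebken and Peitz \cite{GP2021} proposed a descent method for locally Lipschitz MOPs that is based on the Goldstein $\eps$-subdifferential (see also \cite{G2023}). For a single $L$-Lipschitz objective with initial gap $\Delta$, randomized methods find an $(\eps,\delta)$-critical point with $O(\Delta L^2/(\eps\delta^3))$ evaluations in any dimension \cite{ZLJSJ2020,DDLPY2022}. Randomization is necessary for such a bound \cite{JKLSZ2023}, and Kornowski \cite{K2026} recently showed that it is optimal for zero-respecting methods in a range of parameters.

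Much less is known about families of points. In \cite{GP2021}, it is pointed out that restarting a descent method from many points comes without a guarantee of coverage. The subdivision algorithm \cite{DSH2005} is used instead, which splits each box into $2^n$ parts in dimension $n$. Continuation methods \cite{H2001} follow smooth branches of critical points, and complexity bounds are available for smooth, strongly convex objectives \cite{BDK2021}. For smooth nonconvex problems, methods that update a list of points have been analyzed with respect to other stationarity measures \cite{CDGR2019,LMP2024}. Problems with many objectives were treated via subproblems in the smooth case \cite{GPD2019}, and \cite{GP2021} names their nonsmooth counterpart as a topic that lacks theory. For nonconvex Lipschitz problems, we are not aware of a dimension-free bound in the literature that improves on solving each weighted sum on a grid separately. With $k$ objectives and $\kappa=L/\delta$, such a grid has on the order of $\kappa^{k-1}$ points.

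In this article, we show that most of this work can be avoided. Let the objectives be $L$-Lipschitz with initial gaps at most $\Delta$, let $k$ be fixed and let $\eps\le\delta\Delta/L^2$. Our method computes $(\eps,\delta)$-critical points for all weights with an expected number of
\begin{align}\label{eq:Lambda}
O\left(\Lambda_k(\kappa)\,\frac{\Delta L^2}{\eps\delta^3}\right)\text{ evaluations},\qquad
\Lambda_k(\kappa):=\begin{cases}1,&k=2,\\ \log^4\kappa,&k=3,\\ \kappa^{k-3}\log\kappa,&k\ge4\end{cases}
\end{align}
(Theorem \ref{thm:main}). For at most three objectives, the bound for all weights thus equals the bound for one weight up to logarithms. For $k\ge3$, large $\kappa$ and high dimension, we prove lower bounds of the same order up to logarithms. They hold for all randomized methods if $\eps=\delta\Delta/L^2$ (Theorem \ref{thm:lower}), and for zero-respecting methods down to $\eps=\delta^3\Delta/L^4$ (Theorem \ref{thm:lower_zr}). If instead $\kappa$ is fixed and $k$ grows, then $k^{O(\kappa^2)}$ adaptively chosen weighted sums suffice with high probability (Theorem \ref{thm:many}). For large $\kappa$, $k\ge\kappa^4$ and $\eps\le\delta\Delta/L^2$, the exponent is optimal up to a constant factor (Theorem \ref{thm:lower_many}).

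The idea behind \eqref{eq:Lambda} concerns the order in which the weights are visited. The work of a descent method is controlled by the decrease that it achieves. Each change of the weight may raise the current objective value and thereby create new work. If the weight performs a random walk without drift, then these changes cancel in expectation, however often the iterates jump between local minima. One walk can visit almost $\kappa^2$ different grid points, which explains the saving. The closest precedent that we know of is the parametric maximum flow algorithm \cite{GGT1989}, which solves a monotone one-parameter family within the time bound for one instance. Our tools from probability are classical and are credited where they are used.

The article is organized in the following way. Section \ref{sec:basics} introduces the setting. In Section \ref{sec:method}, we derive the continuation method and its counterpart for many objectives. Section \ref{sec:lower} contains the examples that yield the lower bounds, and Section \ref{sec:conclusion} lists open questions.

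\section{Nonsmooth MOPs and weighted sums}\label{sec:basics}
Let $k\ge2$ and $f=(f_1,\dots,f_k):\R^n\to\R^k$. We study the problem
\begin{align}\tag{MOP}
\min_{x\in\R^n}f(x)
\end{align}
with a given initial point $x_0$. Throughout, $\|\cdot\|$ is the Euclidean norm, and we assume that
\begin{align}\label{eq:ass}
|f_i(x)-f_i(y)|\le L\|x-y\|\quad\text{and}\quad f_i(x_0)-\inf f_i\le\Delta
\end{align}
for all $i$ and all $x,y\in\R^n$, where $L$ is known. An \emph{evaluation} at $x$ returns $f(x)$ and, if it exists, the Jacobian $Df(x)\in\R^{k\times n}$. By Rademacher's theorem, it exists almost everywhere. The set of \emph{weights} and the weighted sums are
\begin{align*}
\Sigma:=\{\alpha\in[0,1]^k:\alpha_1+\dots+\alpha_k=1\},\qquad f_\alpha:=\langle\alpha,f\rangle .
\end{align*}
We write $\partial$ for the Clarke subdifferential \cite{C1983} and $B_\eps(x)$ for the closed ball of radius $\eps$ around $x$.

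\begin{definition}
Let $\eps,\delta>0$. The \emph{Goldstein $\eps$-subdifferential} of a Lipschitz function $\varphi:\R^n\to\R$ is
\begin{align*}
\partial_\eps\varphi(x):=\conv\Big(\bigcup_{y\in B_\eps(x)}\partial\varphi(y)\Big).
\end{align*}
The point $x$ is \emph{$(\eps,\delta)$-critical for $\varphi$} if $\partial_\eps\varphi(x)$ contains an element of norm at most $\delta$. A finite set $X\subseteq\R^n$ is \emph{$(\eps,\delta)$-complete} if for every $\alpha\in\Sigma$ it contains an $(\eps,\delta)$-critical point for $f_\alpha$.
\end{definition}

The sum rule gives $\partial_\eps f_\alpha(x)\subseteq\conv(\bigcup_i\partial_\eps f_i(x))$. Hence a point that is $(\eps,\delta)$-critical for some $f_\alpha$ is also $(\eps,\delta)$-critical for the MOP in the sense of \cite{GP2021}. For convex objectives, a complete set describes the entire Pareto front, as the following standard argument shows.

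\begin{lemma}
Let all $f_i$ be convex, let $X$ be $(\eps,\delta)$-complete and let $y\in\R^n$. Then there is some $\bar x\in\conv(X)$ with
\begin{align*}
f_i(\bar x)\le f_i(y)+\delta\max_{x\in X}\|x-y\|+2\eps L\quad\forall i\in\{1,\dots,k\}.
\end{align*}
\end{lemma}
\begin{proof}
For $x'\in B_\eps(x)$ and $\xi\in\partial f_\alpha(x')$ we have
\begin{align*}
f_\alpha(y)\ge f_\alpha(x')+\langle\xi,y-x'\rangle\ge f_\alpha(x)+\langle\xi,y-x\rangle-2\eps L .
\end{align*}
The inequality between the outer terms extends to all $\xi\in\partial_\eps f_\alpha(x)$. So for every $\alpha$ there is some $x\in X$ with $\langle\alpha,f(x)-f(y)\rangle\le\delta\|x-y\|+2\eps L$. By the minimax theorem, one convex combination of the vectors $f(x)-f(y)$, $x\in X$, satisfies the asserted bound in every component. The claim follows from the convexity of the $f_i$.
\end{proof}

For nonconvex objectives, completeness is a local notion, just like criticality. A complete set represents every weight, but it need not meet every local branch of the Pareto set, and its points may dominate each other.

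All bounds will be expressed through the two dimensionless quantities
\begin{align*}
\kappa:=\frac L\delta\qquad\text{and}\qquad\nu:=\frac{\Delta}{\eps\delta},
\end{align*}
and we assume $\kappa\ge2$. The condition $\eps\le\delta\Delta/L^2$ reads $\nu\ge\kappa^2$. We put $d:=k-1$. Positive constants that depend only on $k$ are denoted by $C_k$ and $c_k$ and may change from line to line.

\section{Continuation method for nonsmooth MOPs}\label{sec:method}
We first bound the cost for one weight in terms of the achieved decrease. We then construct an order of the weights for which the sum of all decreases is small.

\subsection{Descent for a single weight}
Algorithm \ref{algo:single} and its analysis are a minor variation of \cite{DDLPY2022}, included for completeness. It averages Jacobians instead of gradients, so that its result can also be used for other weights.

\begin{algorithm}[ht]
\caption{Descent for a single weight}\label{algo:single}
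\begin{algorithmic}[1]
\REQUIRE Weight $\alpha\in\Sigma$, point $x\in\R^n$, tolerances $\eps,\delta$.
\STATE Draw $y$ uniformly from $B_\eps(x)$ and set $J=Df(y)$.
\STATE Set $g=J^\top\alpha$. If $\|g\|\le\delta/2$, then return $(x,J)$.
\STATE Draw $u$ uniformly from the ball of radius $\delta/(16L)$ around $-g/(2\|g\|)$. If $f_\alpha(x+\eps u)\le f_\alpha(x)-\eps\delta/16$, then set $x=x+\eps u$ and go to step 1.
\STATE Draw $t$ uniformly from $[0,1]$, set $J=J+\frac{\|g\|^2}{8L^2}(Df(x+t\eps u)-J)$ and go to step 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:single}
Algorithm \ref{algo:single}, started in $x$, almost surely returns a pair $(x',J)$ with $f_\alpha(x')\le f_\alpha(x)$.
\begin{itemize}
\item[a)] The rows of $J$ have norm at most $L$, and $x'$ is $(\eps,\delta)$-critical for every $f_{\alpha'}$, $\alpha'\in\Sigma$, with $\|J^\top\alpha'\|\le\delta$. This includes all $\alpha'$ with $\|\alpha'-\alpha\|_1\le1/(2\kappa)$.
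\item[b)] The expected number of evaluations is at most
\begin{align*}
520\,\kappa^2\left(1+\frac{16}{\eps\delta}\,\E\big[f_\alpha(x)-f_\alpha(x')\big]\right).
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
All points at which a Jacobian is requested have a density, so these Jacobians exist almost surely. The matrix $J$ is always a convex combination of Jacobians from the $\eps$-ball around the current point. At termination we thus have $J^\top\alpha'\in\partial_\eps f_{\alpha'}(x')$ and $\|J^\top\alpha'\|\le\delta/2+L\|\alpha'-\alpha\|_1$, which gives a).

We say that a new \emph{phase} begins with each execution of step 1. Suppose that $u$ is rejected in step 3, and let $\xi:=\nabla f_\alpha(x+t\eps u)$. By Fubini's theorem, for almost every such $u$ the expectation with respect to $t$ satisfies
\begin{align*}
\E_t\langle\xi,u\rangle=\frac{f_\alpha(x+\eps u)-f_\alpha(x)}{\eps}>-\frac\delta{16}.
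\end{align*}
Since $\|2u+g/\|g\|\|\le\delta/(8L)$, this yields $\E_t\langle\xi,g\rangle\le\|g\|\delta/4\le\|g\|^2/2$. With $s=\|g\|^2/(8L^2)$, we obtain
\begin{align*}
\E_t\|g+s(\xi-g)\|^2\le\|g\|^2-s\|g\|^2+4s^2L^2=\|g\|^2-\frac{\|g\|^4}{16L^2}.
\end{align*}
Let $Z_l$ be the value of $\|g\|^2$ at the $l$-th execution of step 3 in a phase, and let $Z_l=0$ if there is no such execution. By Jensen's inequality, $\E Z_{l+1}\le\E Z_l-(\E Z_l)^2/(16L^2)$, so $\E Z_l\le16L^2/l$. A positive $Z_l$ exceeds $\delta^2/4$. Hence $\Prob(Z_l>0)\le1/2$ for $l=\lceil128\kappa^2\rceil$.

The same estimate holds from any intermediate state. Conditionally on the past, a phase therefore needs at most $2\lceil128\kappa^2\rceil$ executions of step 3 in expectation, and at most $4\lceil128\kappa^2\rceil+2\le520\kappa^2$ evaluations. Every phase but the last one decreases $f_\alpha$ by at least $\eps\delta/16$, and $f_\alpha$ is bounded below. Summing over the phases proves termination and b).
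\end{proof}

By part a), it suffices to treat a finite grid of weights. Fix $m\in\N$. For $i\in\{1,\dots,k\}$ and $b\in\N_0^d$, let $\beta^i(b)\in\R^k$ be the vector that results from inserting the entry $1$ into $b/m$ at position $i$, and let
\begin{align*}
\alpha^i(b):=\beta^i(b)/\|\beta^i(b)\|_1\in\Sigma .
\end{align*}

\begin{lemma}\label{lem:grid}
For every $\alpha\in\Sigma$ there are $i$ and $b\in\{1,\dots,m\}^d$ with $\|\alpha-\alpha^i(b)\|_1\le2d/m$.
\end{lemma}
\begin{proof}
Let $\alpha_i$ be a largest entry of $\alpha$. By rounding, we find $b\in\{1,\dots,m\}^d$ with $\|\beta^i(b)-\alpha/\alpha_i\|_1\le d/m$. Both vectors have $1$-norm at least $1$, so normalizing them at most doubles their distance.
\end{proof}

\subsection{Warm starts along martingales}
It is natural to start the descent for each weight at the result for the previous one. The following example shows that for nonconvex objectives, this can cause the same work to be done many times.

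\begin{example}\label{ex:wells}
Let $W(x)=||x|-1|$ and $c(x)=\max(-1,\min(x,1))$ for $x\in\R$, and consider $f=(W+2c,\,W-2c,\,W)$. Then $f_\alpha=W+2\lambda c$ with $\lambda=\alpha_1-\alpha_2$. For $|\lambda|<1/2$, both $-1$ and $1$ are local minima. For $\lambda>1/2$ only $-1$ remains, and for $\lambda<-1/2$ only $1$ remains. A warm-started method that follows the slope to the next local minimum changes sides whenever $\lambda$ crosses the whole interval $[-1/2,1/2]$, each time with a decrease of more than $2$. If a grid of width $1/m$ in $\Sigma$ is traversed back and forth along the lines on which $\alpha_3$ is constant, then the number of crossings is proportional to $m$.
\end{example}

If $\lambda$ is a bounded martingale instead, then Doob's upcrossing inequality bounds the expected number of crossings by a constant, regardless of the number of steps. The next lemma carries the proof of that inequality over to arbitrary objectives.

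\begin{lemma}\label{lem:energy}
Let $(\mathcal F_t)_{t=1}^T$ be a filtration. For $t=1,\dots,T$, let $\beta_t\in[0,\infty)^k$ and $x_t\in\R^n$ be $\mathcal F_t$-measurable, with $\beta_t$ and $f(x_t)$ bounded. If $\E[\beta_{t+1}\mid\mathcal F_t]\le\beta_t$ componentwise for all $t<T$, then
\begin{align*}
\E\sum_{t=1}^T\langle\beta_t,f(x_{t-1})-f(x_t)\rangle\le\Delta\,\E\|\beta_1\|_1 .
\end{align*}
\end{lemma}
\begin{proof}
After adding constants, we may assume that $\inf f_i=0$ for all $i$. Summation by parts turns the sum into
\begin{align*}
\langle\beta_1,f(x_0)\rangle-\langle\beta_T,f(x_T)\rangle+\sum_{t=1}^{T-1}\langle\beta_{t+1}-\beta_t,f(x_t)\rangle .
\end{align*}
The first term is at most $\Delta\|\beta_1\|_1$, and $\langle\beta_T,f(x_T)\rangle\ge0$. Since $f(x_t)\ge0$ is $\mathcal F_t$-measurable, each term of the last sum has a nonpositive expectation.
\end{proof}

A whole chain of warm starts thus obeys the same bound as a single start from $x_0$, provided that its weights form a supermartingale. A deterministic example is a grid line on which one entry of $b$ runs from $m$ down to $1$. This settles the case $k=2$, but for general $k$ it needs $km^{k-2}$ chains. We will see that random walks save almost another factor $m$.

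\subsection{Covering the weights by random walks}
The walks have to stay nonnegative, so coordinates that are close to zero should move slowly. Let $m=2^q-1$ with $q\ge2$. For $d\ge2$, we partition $\{1,\dots,m\}^d$ into the $q^d$ \emph{boxes}
\begin{align*}
Q=\prod_{j=1}^d\{s_j,\dots,2s_j-1\},\qquad s_j\in\{1,2,4,\dots,2^{q-1}\}.
\end{align*}
For such a box, let $Y^1,\dots,Y^d$ be independent simple symmetric random walks that are absorbed at $0$, where $Y^j_0$ is uniformly distributed on $\{1,\dots,3s_j\}$. With $T:=\max_js_j^2$, a \emph{walk for $Q$} is the sequence
\begin{align*}
b_t:=\big(Y^1_{c_1(t)},\dots,Y^d_{c_d(t)}\big),\qquad c_j(t):=\left\lfloor\frac{t\,s_j^2}{2T}\right\rfloor,\qquad t=1,\dots,T.
\end{align*}
It is a bounded martingale in $\N_0^d$, and it may leave $Q$. For $d=1$, the only box is $\{1,\dots,m\}$, and its walk is the deterministic sequence $m,m-1,\dots,1$.

We estimate hitting probabilities by the usual comparison with the expected number of returns (cf.\ \cite{LL2010}).

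\begin{lemma}\label{lem:hit}
Let $d\ge2$ and order the coordinates such that $s_1\ge\dots\ge s_d$. If $d=2$, put $s_3:=1$. A walk for $Q$ visits any given $a\in Q$ with probability at least
\begin{align*}
p_Q:=\Big(10\cdot6^d\,\big(1+\ln(s_2/s_3)\big)\prod_{j=3}^ds_j\Big)^{-1}.
\end{align*}
\end{lemma}
\begin{proof}
Let $V$ be the number of times $t$ with $b_t=a$, let $r_j:=s_1/s_j\in\N$, and let $(S_l)_l$ be a simple symmetric random walk with $S_0=0$. For $c\le s_j^2/2$, reversing the paths and applying Kolmogorov's maximal inequality gives
\begin{align*}
\Prob(Y^j_c=a_j)&=\frac1{3s_j}\,\Prob\big(a_j+S_l>0\ \forall l\le c,\ a_j+S_c\le3s_j\big)\\
&\ge\frac1{3s_j}\,\Prob\Big(\max_{l\le c}|S_l|<s_j\Big)\ge\frac1{6s_j}.
\end{align*}
Since $T=s_1^2$, it follows that
\begin{align}\label{eq:EV}
\E V\ge\frac{s_1^2}{6^d\prod_{j=1}^ds_j}=\frac{r_2}{6^d\prod_{j=3}^ds_j}.
\end{align}

On the other hand, $\Prob(S_c=0)\le(c+1)^{-1/2}$ for all $c\ge0$, and $c_j(t+l)-c_j(t)+1\ge l/(2r_j^2)$. Absorption only lowers the probability of returning to $a_j\ge1$. The Markov property at the first visit to $a$ therefore yields $\E V\le G\,\Prob(V>0)$, where
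\begin{align*}
G:=1+\sum_{l=1}^T\prod_{j=1}^d\min\Big(1,\frac{\sqrt2\,r_j}{\sqrt l}\Big).
\end{align*}
We keep the first factor for $l\le r_2^2$, the first two factors for $r_2^2<l\le r_3^2$, and the first three factors for $l>r_3^2$. The last range is empty if $d=2$, because then $r_3^2=T$. Comparison with integrals gives
\begin{align*}
G\le1+2\sqrt2\,r_2+4r_2\ln(r_3/r_2)+4\sqrt2\,r_2\le10\,r_2\big(1+\ln(s_2/s_3)\big).
\end{align*}
Together with \eqref{eq:EV}, this proves the lemma.
\end{proof}

These walks lead to Algorithm \ref{algo:cont}. It can be combined with any \emph{descent procedure}, by which we mean a map that takes $\alpha$ and $x$ and returns some $x'$ with $f_\alpha(x')\le f_\alpha(x)$. The procedure may use random numbers that are independent of the walks. We call $f_\alpha(x)-f_\alpha(x')$ the \emph{decrease} of the call.

\begin{algorithm}[ht]
\caption{Random continuation}\label{algo:cont}
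\begin{algorithmic}[1]
\REQUIRE Initial point $x_0$, grid size $m=2^q-1$, descent procedure.
\STATE Set $X=\emptyset$.
\FOR{each $i\in\{1,\dots,k\}$ and each box $Q$}
\STATE Set $U=Q$.
\WHILE{$U\ne\emptyset$}
\STATE Set $x=x_0$ and draw a new, independent walk $b_1,\dots,b_T$ for $Q$.
\FOR{$t=1,\dots,T$}
\STATE If $b_t\in U$, then apply the descent procedure to $\alpha^i(b_t)$ and $x$, replace $x$ by the result, add $x$ to $X$ and remove $b_t$ from $U$.
\ENDFOR
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The order of the calls does not depend on $f$, and generating it requires no evaluations. The following theorem is the core of our analysis. Its proof does not use the Lipschitz continuity of $f$.

\begin{theorem}\label{thm:decrease}
For every descent procedure, Algorithm \ref{algo:cont} almost surely terminates after exactly $km^{k-1}$ calls. The expected sum of their decreases is at most $C_k\,\Lambda_k(m)\,\Delta$, with $\Lambda_k$ as in \eqref{eq:Lambda}.
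\end{theorem}
\begin{proof}
Consider one walk and condition on everything that happened before it was drawn. Let $\beta_t:=\beta^i(b_t)$, let $x_t$ be the value of $x$ after time $t$, and let $\mathcal F_t$ be generated by $b_1,x_1,\dots,b_t,x_t$. The procedure does not see the future of the walk, so $\E[\beta_{t+1}\mid\mathcal F_t]\le\beta_t$.

In every call, all entries of the weight are at least $1/(km)$. Hence a call increases $\max_j(f_j(x)-\inf f_j)$ at most by the factor $km$, and $f(x_t)$ is bounded. Since $\|\beta_t\|_1\ge1$, the decrease of a call at time $t$ is at most $\langle\beta_t,f(x_{t-1})-f(x_t)\rangle$. At times without a call, this expression vanishes. Moreover, $\|\beta_1\|_1\le3k$. By Lemma \ref{lem:energy}, the expected sum of the decreases along the walk is at most $3k\Delta$.

Whether another walk is needed is decided before it is drawn. The expected sum of all decreases is therefore at most $3k\Delta$ times the expected number of walks. For $k=2$ there are two walks in total, so let $k\ge3$. By Lemma \ref{lem:hit}, the expected number of walks for one pair $(i,Q)$ is at most
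\begin{align*}
\sum_{l=0}^\infty\min\big(1,\,m^d(1-p_Q)^l\big)\le\frac{2+d\ln m}{p_Q}.
\end{align*}
In particular, the algorithm terminates almost surely, with one call for each $i$ and each $b\in\{1,\dots,m\}^d$. It remains to sum over the boxes.

For $d=2$, there are $q^2$ boxes and $1/p_Q\le360\,q$. This gives $O(\log^4m)$ walks.

For $d\ge3$, order the sides of each box as in Lemma \ref{lem:hit} and group the boxes by the value $s_3=2^{q-j}$, $j\in\{1,\dots,q\}$. There are at most $j^2$ choices for $(s_1,s_2)$, and $1+\ln(s_2/s_3)\le j$. Summing $s_4\cdots s_d$ over all admissible choices gives at most $(2s_3)^{d-3}$. Each ordered tuple belongs to at most $d!$ boxes. Thus
\begin{align*}
\sum_Q\frac1{p_Q}\le C_k\sum_{j=1}^qj^3\,2^{(q-j)(d-2)}\le C_k\,m^{d-2},
\end{align*}
and the expected number of walks is at most $C_km^{k-3}\log m$.
\end{proof}

\begin{remark}
For $k\ge3$, the expected average decrease per weight is at most of order $\Delta/m^2$, up to logarithms. A decrease of second order in the grid width is what one obtains by following a smooth branch of nondegenerate minima. Theorem \ref{thm:decrease} provides it on average without any such branch, and in the presence of jumps as in Example \ref{ex:wells}.
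\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. Let $m$ be the smallest number of the form $2^q-1$ with $m\ge4d\kappa$, and use Algorithm \ref{algo:single} as the descent procedure. Then Algorithm \ref{algo:cont} almost surely returns an $(\eps,\delta)$-complete set, and the expected number of evaluations is at most
\begin{align*}
C_k\,\kappa^2\big(\kappa^{k-1}+\Lambda_k(\kappa)\,\nu\big).
\end{align*}
If $\eps\le\delta\Delta/L^2$, then this is at most $C_k\,\Lambda_k(\kappa)\,\Delta L^2/(\eps\delta^3)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:grid}, every weight is within $1$-norm distance $1/(2\kappa)$ of a weight for which Algorithm \ref{algo:single} is called. So $X$ is complete by Lemma \ref{lem:single}a). The bound follows by summing Lemma \ref{lem:single}b) over the $km^{k-1}$ calls and applying Theorem \ref{thm:decrease}. If $\nu\ge\kappa^2$, then $\kappa^{k-1}\le C_k\Lambda_k(\kappa)\nu$, which gives the last claim.
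\end{proof}

Since Theorem \ref{thm:decrease} holds for every descent procedure, it also applies to gradient descent for smooth nonconvex problems.

\begin{corollary}
In addition to \eqref{eq:ass}, let all $f_i$ be differentiable with $H$-Lipschitz gradients. Then a set $X$ with $\min_{x\in X}\|\nabla f_\alpha(x)\|\le\delta$ for all $\alpha\in\Sigma$ can be computed with an expected number of at most
\begin{align*}
C_k\big(\kappa^{k-1}+\Lambda_k(\kappa)\,H\Delta/\delta^2\big)
\end{align*}
evaluations. For fixed $k$, $L$, $H$ and $\Delta$, this is $O(\delta^{-\max(2,k-1)})$ up to logarithms.
\end{corollary}
\begin{proof}
Choose $m$ as in Theorem \ref{thm:main}. As the descent procedure, take gradient steps with step size $1/H$ until $\|\nabla f_\alpha\|\le\delta/2$. Every step decreases $f_\alpha$ by at least $\delta^2/(8H)$. Now apply Lemma \ref{lem:grid} and Theorem \ref{thm:decrease}.
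\end{proof}

\subsection{Problems with many objectives}
The grid from Lemma \ref{lem:grid} grows exponentially in $k$. However, by Lemma \ref{lem:single}a), one call covers the whole set $\{\alpha'\in\Sigma:\|J^\top\alpha'\|\le\delta\}$, which for large $k$ is much bigger than a grid cell. For a fixed matrix $J$, Maurey's argument \cite{P1981} covers $\Sigma$ by $k^{O(\kappa^2)}$ balls of radius $\delta/2$ in the seminorm $\alpha\mapsto\|J^\top\alpha\|$. In our situation, $J$ depends on the weight in an arbitrary way and is only known after the call.

Algorithm \ref{algo:many} deals with this by using $J$ to generate two new weights. Its random tilts resemble stochastic localization \cite{E2013}, and its analysis uses the entropy potential of the multiplicative weights method \cite{AHK2012}.

\begin{algorithm}[ht]
\caption{Adaptive weights for many objectives}\label{algo:many}
\begin{algorithmic}[1]
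\REQUIRE Initial point $x_0$, tolerances $\eps,\delta$.
\STATE Set $\eta=\delta/(16L^2)$, $T=\lceil512\kappa^2\ln k\rceil$ and $X=\emptyset$. Let the list $A_1$ consist of the weight $(1/k,\dots,1/k)$, and let $A_2,\dots,A_{T+1}$ be empty.
\FOR{$t=1,\dots,T$ and each $\alpha$ in $A_t$}
\STATE Apply Algorithm \ref{algo:single} to $\alpha$ and $x_0$. Let $(x,J)$ be the result and add $x$ to $X$.
\STATE Draw a standard normal vector $\zeta\in\R^n$ and set $s=J\zeta$. Append to $A_{t+1}$ the two weights $\alpha^+$ and $\alpha^-$ given by $\alpha_i^\pm=\alpha_ie^{\pm\eta s_i}/\sum_j\alpha_je^{\pm\eta s_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
Assume \eqref{eq:ass}, let $\gamma\in(0,1)$ and let $R=\lceil k\log_2(9k\kappa)+\log_2(1/\gamma)\rceil$. With probability at least $1-\gamma$, the union of the results of $R$ independent runs of Algorithm \ref{algo:many} is $(\eps,\delta)$-complete. These runs call Algorithm \ref{algo:single} at most $2Rk^{355\kappa^2}$ times, and the expected number of evaluations is $k^{O(\kappa^2)}(1+\nu)\log(2/\gamma)$.
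\end{theorem}
\begin{proof}
Fix $\alpha^*\in\Sigma$. We say that a call \emph{serves} $\alpha^*$ if $\|J^\top\alpha^*\|\le3\delta/4$. The relative entropy
\begin{align*}
K(\alpha):=\sum_i\alpha_i^*\ln(\alpha_i^*/\alpha_i)
\end{align*}
is nonnegative, and it is at most $\ln k$ for the uniform weight. Using $\ln v\le v-1$ and $e^v-1-v\le2\cosh v-2$, we obtain
\begin{align*}
K(\alpha^\pm)-K(\alpha)&=\mp\eta\langle\alpha^*,s\rangle+\ln\sum_i\alpha_ie^{\pm\eta s_i}\\
&\le\mp\eta\langle\alpha^*-\alpha,s\rangle+\sum_i\alpha_i\big(2\cosh(\eta s_i)-2\big).
\end{align*}
Let $\alpha'$ be the successor of $\alpha$ whose sign agrees with that of $\langle\alpha^*-\alpha,s\rangle$.

Suppose that the call for $\alpha$ does not serve $\alpha^*$. Then $\|J^\top(\alpha^*-\alpha)\|\ge\delta/4$. Given $J$, the variable $\langle\alpha^*-\alpha,s\rangle$ is centered normal with standard deviation at least $\delta/4$, and each $s_i$ is centered normal with variance at most $L^2$. Therefore
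\begin{align*}
\E_\zeta K(\alpha')-K(\alpha)\le-\eta\sqrt{\frac2\pi}\,\frac\delta4+2\big(e^{\eta^2L^2/2}-1\big)\le-\frac{3\eta\delta}{16}+2\eta^2L^2=-\frac1{256\kappa^2}.
\end{align*}
Starting from the uniform weight, follow the successors $\alpha'$ until $\alpha^*$ is served or $T$ calls have been made. Let $p$ be the probability that $\alpha^*$ is not served on this path. Summing the last inequality along the path gives $Tp/(256\kappa^2)\le\ln k$, so $p\le1/2$.

Now let $\alpha^*$ range over the grid from Lemma \ref{lem:grid} with $m=\lceil8k\kappa\rceil$. It has at most $(9k\kappa)^k$ points. With probability at least $1-(9k\kappa)^k2^{-R}\ge1-\gamma$, each of them is served in some run. Every $\alpha\in\Sigma$ is within $1$-norm distance $1/(4\kappa)$ of the grid, so in this case $\|J^\top\alpha\|\le\delta$ for one of the computed matrices. Completeness follows from Lemma \ref{lem:single}a).

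Finally, one run makes $2^T-1\le2k^{355\kappa^2}$ calls. By Lemma \ref{lem:single}b), each of them needs at most $520\kappa^2(1+16\nu)$ evaluations in expectation.
\end{proof}

The number of weights in Theorem \ref{thm:many} does not depend on $n$, $\eps$ or $\Delta$. The exponentially large grid appears only in the proof.

\section{Worst-case examples}\label{sec:lower}
In this section, we construct problems on which the preceding bounds cannot be improved substantially. We require that a method evaluates the points that it returns, as our algorithms do. We allow an evaluation at $x$ to return, in addition, the Clarke subdifferentials of all weighted sums at $x$.

Replacing $f$ by $x\mapsto\Delta\cdot f(Lx/(5\Delta))$ turns a problem with constants $(5,1)$ in \eqref{eq:ass} into one with constants $(L,\Delta)$. The corresponding change of $\eps$ and $\delta$ preserves $\kappa$ and $\nu$. In all proofs, we may therefore assume
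\begin{align*}
L=5,\qquad\Delta=1,\qquad x_0=0.
\end{align*}
Then $\delta=5/\kappa$, and $\nu\ge\kappa^2$ means $\eps\le\delta/25$. By $\kappa_0$ we denote a sufficiently large absolute constant. We will use the function
\begin{align*}
\psi(w):=\begin{cases}\|w\|^2/2,&\|w\|\le2,\\2\|w\|-2,&\|w\|>2.\end{cases}
\end{align*}
It is convex, its gradient is the projection onto $B_2(0)$, and $\psi(w)-w_i\ge-1/2$ for all $i$.

\subsection{A separate scalar problem for each weight}
Let $\eps\le\delta$ and $8\delta\le h\le1$. Let $\theta_1,\dots,\theta_N$ be the points of $(5h\mathbb Z)^d\cap[0,1/d]^d$, so that $N\ge(5dh)^{-d}$. Let $\alpha^{(j)}\in\Sigma$ be the weight whose first $d$ entries form $\theta_j$. The functions
\begin{align*}
\phi_j(w):=\max\big(0,\min(1,2-\|w-\theta_j\|/h)\big),\qquad w\in\R^d,
\end{align*}
have pairwise disjoint closed supports. Given $\rho\in(0,\infty]$ and $1$-Lipschitz functions $G_j:\R^D\to[0,h^2/4]$, we define for $x=(w,z)\in\R^d\times\R^D$
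\begin{align}\label{eq:instance}
\begin{split}
P(w,z)&:=\max\Big(\sum_{j=1}^N\phi_j(w)G_j(z),\ \|z\|-\rho\Big),\\
f_i(x)&:=\psi(w)-w_i+P(w,z)\quad(i\le d),\qquad f_k(x):=\psi(w)+P(w,z).
\end{split}
\end{align}

\begin{lemma}\label{lem:embed}
The problem \eqref{eq:instance} satisfies \eqref{eq:ass} with $L=5$ and $\Delta=1$. If $(w,z)$ is $(\eps,\delta)$-critical for $f_{\alpha^{(j)}}$, then $\phi_j(w)=1$ and $z$ is $(\eps,\delta)$-critical for $\hat G_j:=\max(G_j,\|\cdot\|-\rho)$.
\end{lemma}
\begin{proof}
The function $P$ is nonnegative, $(h/4)$-Lipschitz in $w$ and $1$-Lipschitz in $z$, and $P(0)\le1/4$. This gives the first claim.

We have $f_{\alpha^{(j)}}(w,z)=\psi(w)-\langle\theta_j,w\rangle+P(w,z)$. Let $\xi\in\partial_\eps f_{\alpha^{(j)}}(w,z)$ with $\|\xi\|\le\delta$. The $w$-component of $\xi$ differs from $\nabla\psi(w)-\theta_j$ by at most $\eps+h/4$. Hence
\begin{align*}
\|\nabla\psi(w)-\theta_j\|\le\delta+\eps+h/4\le h/2 .
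\end{align*}
In particular $\|\nabla\psi(w)\|<2$, so $\nabla\psi(w)=w$ and $\|w-\theta_j\|\le h/2$. On a neighborhood of $B_\eps(w,z)$, we thus have $\phi_j=1$ and $P=\hat G_j$. So the $z$-component of $\xi$ lies in $\partial_\eps\hat G_j(z)$.
\end{proof}

A complete set has to solve all $N$ scalar problems, whereas one evaluation involves at most one of them.

\subsection{Lower bounds for a fixed number of objectives}
For the first bound, we combine a shifted median, as used in \cite{K2026}, with the technique of random rotations (cf.\ \cite{CDHS2020}).

\begin{theorem}\label{thm:lower}
Let $\kappa\ge\kappa_0$ and $\nu\ge\kappa^2$. There is a dimension $n$ such that for every randomized method, there is a problem satisfying \eqref{eq:ass} on which, with probability at least $1/2$, the first $c_k\kappa^{k+1}$ evaluated points do not form an $(\eps,\delta)$-complete set.
\end{theorem}
\begin{proof}
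Choose an odd integer $M\in[1/(16\delta^2),1/(8\delta^2)]$ and put
\begin{align*}
h:=8\delta,\qquad a:=h^2/8=8\delta^2,\qquad\tau:=a/(4M),\qquad\rho:=4M .
\end{align*}
For $y\in\R^M$, let $\mu(y):=\med(y_1+\tau,y_2+2\tau,\dots,y_M+M\tau)$. This function is $1$-Lipschitz in the maximum norm. Let $u_{j,i}$, $j\le N$, $i\le M$, be a uniformly distributed orthonormal system in $\R^D$, with $D$ to be chosen below. We consider \eqref{eq:instance} with
\begin{align*}
G_j(z):=a+\max\big(-a,\min(a,\mu(y^j(z)))\big),\qquad y^j(z):=(\langle u_{j,i},z\rangle)_{i=1}^M .
\end{align*}

\emph{Step 1: If $z$ is $(\eps,\delta)$-critical for $\hat G_j$, then $\|z\|\le\rho+2$ and $|y^j_i(z)|\ge\tau/4$ for at least $M/4$ indices $i$.}

Let $\mathcal E$ be the convex hull of the vectors $z'/\|z'\|$ with $z'\in B_\eps(z)$ and $\|z'\|\ge\rho$. Any two of these unit vectors have distance at most $4\eps/\rho\le1/2$, so all elements of $\mathcal E$ have norm at least $1/2$. If $\|z\|>\rho+2$, then $\partial_\eps\hat G_j(z)=\mathcal E$ and $z$ is not critical.

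Suppose next that fewer than $M/4$ indices have the stated property, and let $z'\in B_{2\eps}(z)$. The vectors $y^j(z')$ and $y^j(z)$ differ by $a/2$ or more in at most $16\eps^2/a^2\le M/4$ entries. So more than half of the numbers $y^j_i(z')+i\tau$ have absolute value less than $\tau/4+a/2+a/4<a$, and hence $|\mu(y^j(z'))|<a$. Every index $i$ that attains this median satisfies $|y^j_i(z)|\le a+a/4+2\eps\le1$. It follows that
\begin{align*}
\partial_\eps\hat G_j(z)\subseteq\conv(\mathcal U\cup\mathcal E),\qquad\mathcal U:=\conv\{u_{j,i}:|y^j_i(z)|\le1\}.
\end{align*}
For $u\in\mathcal U$ and $e\in\mathcal E$, we have $\|u\|^2\ge1/M$, $\|e\|^2\ge1/M$ and $|\langle u,e\rangle|\le2/\rho$. Thus, for $t\in[0,1]$,
\begin{align*}
\|(1-t)u+te\|^2\ge\frac1{2M}-\frac1\rho=\frac1{4M}>\delta^2 .
\end{align*}
If $\mathcal E$ is empty, the bound on $\|u\|$ suffices. So $z$ is not critical.

\emph{Step 2: A simulation that reveals at most one vector per evaluation.}

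We run the method for $T:=\lceil NM/4\rceil-1$ evaluations against the following simulation. Initially, all $u_{j,i}$ are hidden. Let $(w,z)$ be the next point. If $w$ lies in the closed support of some $\phi_j$, let $\bar y$ be $y^j(z)$ with all entries that belong to hidden vectors replaced by $0$. At most one index $i$ satisfies $|i\tau-\mu(\bar y)|<\tau/2$, and if there is one, we reveal $u_{j,i}$. In all cases, we then answer according to the function $\tilde f$ that results from \eqref{eq:instance} by replacing all vectors that are still hidden by $0$.

Call a point \emph{good} if $\|z\|>\rho+2$, or if $|\langle u,z\rangle|<\tau/4$ for all vectors $u$ that were hidden before its evaluation. The simulation depends only on revealed vectors. Given its past and the random numbers of the method, each hidden vector is therefore uniformly distributed on the unit sphere of a subspace of dimension at least $D-NM$. By Markov's inequality, the probability that one of the $T$ points is not good is at most
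\begin{align*}
T\,NM\,\frac{16(\rho+2)^2}{\tau^2(D-NM)}.
\end{align*}
We choose $D$ so large that this is at most $1/2$.

\emph{Step 3: Near a good point, $f$ and $\tilde f$ coincide.}

This is clear if $\|z\|>\rho+2$, or if $w$ lies in none of the closed supports. Otherwise, only one function $G_j$ matters near $(w,z)$. For $z'$ close to $z$, let $y':=y^j(z')$, and let $y''$ be $y'$ with the entries of the vectors that are still hidden replaced by $0$. Both differ from $\bar y$ by less than $\tau/4$ in each entry. Hence $\mu(y')$ and $\mu(y'')$ lie in the interval
\begin{align*}
I:=(\mu(\bar y)-\tau/4,\ \mu(\bar y)+\tau/4).
\end{align*}
If $u_{j,i}$ is still hidden, then $|i\tau-\mu(\bar y)|\ge\tau/2$. So $y_i'+i\tau$ and $y_i''+i\tau$ lie outside of $I$ and on the same side of it. All other entries agree, which implies $\mu(y')=\mu(y'')$.

\emph{Step 4: Conclusion.}

With probability at least $1/2$, all $T$ points are good. In this case, the simulated run equals the run on $f$ by Step 3. Since $T<NM/4$, there is some $j$ for which fewer than $M/4$ vectors $u_{j,i}$ have been revealed. By Step 1 and Lemma \ref{lem:embed}, none of the $T$ points is $(\eps,\delta)$-critical for $f_{\alpha^{(j)}}$. By averaging, the probability of failure is at least $1/2$ for some fixed orthonormal system. Finally, $T\ge NM/8\ge c_k\kappa^{k+1}$.
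\end{proof}

For $k\ge3$ and $\nu=\kappa^2$, the bound of Theorem \ref{thm:main} is $O(\kappa^{k+1})$ up to logarithms, so the two results match.

For larger $\nu$, we insert the hard function of Kornowski instead. A sequence of points is \emph{zero-respecting} if it starts at $0$ and each point is nonzero only in coordinates in which some subgradient of some objective at an earlier point is nonzero. We use the following result from \cite{K2026}, Lemmas 4.1, 4.2 and 4.6. The bound on $|F|$ can be read off from the definition of $F$ in equation (1) there.

\begin{lemma}\label{lem:korn}
Let $M\ge99$ be odd and let $b$ be an integer with $2\le b\le M$. There is a $199$-Lipschitz function $F:\R^{bM}\to\R$ with $|F|\le102\,b$ such that every zero-respecting sequence for $F$ that contains a $(\sqrt M/5000,\,1/(5\sqrt M))$-critical point has at least $bM/64$ elements.
\end{lemma}

\begin{theorem}\label{thm:lower_zr}
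Let $\kappa\ge\kappa_0$ and $\kappa^2\le\nu\le\kappa^4$. There is a problem satisfying \eqref{eq:ass} for which every zero-respecting sequence that forms an $(\eps,\delta)$-complete set has at least
\begin{align*}
c_k\,\kappa^{k-1}\nu=c_k\,\kappa^{k-3}\,\frac{\Delta L^2}{\eps\delta^3}
\end{align*}
elements.
\end{theorem}
\begin{proof}
Let $M$ be the largest odd integer not exceeding $(1000\delta)^{-2}$, and let $b:=\min(M,\lceil\delta/\eps\rceil)$. The assumption on $\nu$ means $25\le\delta/\eps\le625/\delta^2$. So $b\ge2$, and $b$ lies between an absolute constant times $\delta/\eps$ and $2\delta/\eps$. With $F$ from Lemma \ref{lem:korn}, put
\begin{align*}
\lambda:=\frac{5000\,\eps}{\sqrt M}\le10^7\eps\delta,\qquad G(y):=\frac\lambda{200}\big(F(y/\lambda)+102\,b\big).
\end{align*}
Then $G$ is $1$-Lipschitz with values in $[0,h^2/4]$ for $h:=10^4\delta$. If $y$ is $(\eps,\delta)$-critical for $G$, then $y/\lambda$ is $(\sqrt M/5000,\,1/(5\sqrt M))$-critical for $F$.

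Consider \eqref{eq:instance} with $\rho=\infty$, $z=(z_1,\dots,z_N)$ and $G_j(z):=G(z_j)$. The $z_j$-component of any subgradient of any $f_i$ at $(w,z)$ lies in $\phi_j(w)\,\partial G(z_j)$. Given a zero-respecting sequence for $f$, the components $z_j$ of its points with $\phi_j(w)>0$ thus form a zero-respecting sequence for $G$. If the whole sequence is complete, then this subsequence contains an $(\eps,\delta)$-critical point for $G$ by Lemma \ref{lem:embed}. So it has at least $bM/64$ elements.

The subsequences for different $j$ are disjoint. The total length is therefore at least $NbM/64\ge c_k\kappa^{k-1}\nu$.
\end{proof}

Like the methods compared with the scalar bound in \cite{K2026}, Algorithm \ref{algo:single} perturbs its points at random and is not literally zero-respecting. Theorem \ref{thm:lower} does not have this restriction.

\subsection{A lower bound for many objectives}
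The exponent in Theorem \ref{thm:many} is forced by the size of the output alone, by a standard packing argument.

\begin{theorem}\label{thm:lower_many}
Let $\kappa\ge\kappa_0$, $\nu\ge\kappa^2$ and $k\ge\kappa^4$. There is a convex, continuously differentiable problem on $\R^k$ satisfying \eqref{eq:ass} for which every $(\eps,\delta)$-complete set has at least $k^{\kappa^2/4000}$ points.
\end{theorem}
\begin{proof}
Let $f_i(x):=\psi(x)-x_i$. If $x$ is $(\eps,\delta)$-critical for $f_\alpha$, then $\|\nabla\psi(x)-\alpha\|\le\delta+\eps\le2\delta$. So two weights with a common critical point have distance at most $4\delta$.

Let $s:=\lfloor\kappa^2/500\rfloor$, and consider the weights that are uniform on an $s$-element subset of $\{1,\dots,k\}$. If two such subsets share at most $s/2$ elements, then the weights have distance at least $s^{-1/2}>4\delta$. The fraction of the subsets that share more than $s/2$ elements with a given one is at most $2^s(s/k)^{s/2}$. Hence a complete set has at least $(k/(4s))^{s/2}\ge k^{s/4}\ge k^{\kappa^2/4000}$ points.
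\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}
We have studied the computation of approximately critical points for all weighted sums of Lipschitz objectives that are bounded below. If the weights are visited along a martingale, then the expected work of a whole chain of warm starts is controlled by the initial gap alone. For fixed $k$ and $\eps\le\delta\Delta/L^2$, this reduces the factor over the bound for one weight from $\kappa^{k-1}$ to $\max(1,\kappa^{k-3})$, up to logarithms. For $k\ge3$, matching lower bounds hold in the regimes of Theorems \ref{thm:lower} and \ref{thm:lower_zr}. For fixed accuracy, an adaptive choice of the weights makes the cost polynomial in $k$.

Several questions remain open. We do not know whether the logarithms in $\Lambda_k$ are necessary, or whether Theorem \ref{thm:lower_zr} holds for all randomized methods. The constants in our estimates are far from optimized, and the practical performance of the methods has not been tested. Finally, it would be interesting to know the additional cost of requiring that the computed points do not dominate each other.

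\begin{thebibliography}{99}

\bibitem{AHK2012}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{BDK2021}
E.~Bergou, Y.~Diouane, and V.~Kungurtsev.
Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure.
\emph{Optimization Letters}, 15, 2021.

\bibitem{CDHS2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{C1983}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{CDGR2019}
A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani, and E.~Riccietti.
Worst-case complexity bounds of directional direct-search methods for multiobjective optimization.
arXiv:1909.08099, 2019.

\bibitem{DDLPY2022}
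D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye.
A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions.
\emph{Advances in Neural Information Processing Systems}, 35:6692--6703, 2022.

\bibitem{DSH2005}
M.~Dellnitz, O.~Sch\"utze, and T.~Hestermeyer.
Covering Pareto sets by multilevel subdivision techniques.
\emph{Journal of Optimization Theory and Applications}, 124:113--136, 2005.

\bibitem{E2013}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem{GGT1989}
G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan.
A fast parametric maximum flow algorithm and applications.
\emph{SIAM Journal on Computing}, 18:30--55, 1989.

\bibitem{G2023}
B.~Gebken.
A note on the convergence of deterministic gradient sampling in nonsmooth optimization.
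arXiv:2312.12032, 2023.

\bibitem{GP2021}
B.~Gebken and S.~Peitz.
An efficient descent method for locally Lipschitz multiobjective optimization problems.
\emph{Journal of Optimization Theory and Applications}, 2021. arXiv:2004.11578.

\bibitem{GPD2019}
B.~Gebken, S.~Peitz, and M.~Dellnitz.
On the hierarchical structure of Pareto critical sets.
\emph{Journal of Global Optimization}, 73:891--913, 2019.

\bibitem{G1977}
A.~A. Goldstein.
Optimization of Lipschitz continuous functions.
\emph{Mathematical Programming}, 13:14--22, 1977.

\bibitem{H2001}
C.~Hillermeier.
\emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}.
Birkh\"auser, 2001.

\bibitem{JKLSZ2023}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis.
Deterministic nonsmooth nonconvex optimization.
In \emph{Conference on Learning Theory}, 2023.

\bibitem{K2026}
G.~Kornowski.
The complexity of finding stationary points in nonsmooth nonconvex optimization.
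arXiv:2609.17780, 2026.

\bibitem{LMP2024}
M.~Lapucci, P.~Mansueto, and D.~Pucci.
Effective front-descent algorithms with convergence guarantees.
arXiv:2405.08450, 2024.

\bibitem{LL2010}
G.~F. Lawler and V.~Limic.
\emph{Random Walk: A Modern Introduction}.
Cambridge University Press, 2010.

\bibitem{MY2012}
N.~Mahdavi-Amiri and R.~Yousefpour.
An effective nonsmooth optimization algorithm for locally Lipschitz functions.
\emph{Journal of Optimization Theory and Applications}, 155:180--195, 2012.

\bibitem{M1998}
K.~Miettinen.
\emph{Nonlinear Multiobjective Optimization}.
Springer, 1998.

\bibitem{NY1983}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{P1981}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

\bibitem{ZLJSJ2020}
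J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
In \emph{International Conference on Machine Learning}, pages 11173--11182, 2020.

\end{thebibliography}
\end{document}
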